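\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{SA}[theorem]{Standing Assumption}

\newcommand{\1}{\mathds{1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\usc}{\textit{USC}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\mathsf{d}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Doob's Theorem for Sublinear Semigroups]{Doob's Theorem for Sublinear Semigroups \\ with the Strong Feller Property}
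\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sublinear Markovian semigroups on a Polish space that are given by compact, convex and locally uniformly tight sets of transition laws, and that map bounded Borel functions to continuous ones. No dominating measure is assumed. We prove that the transition capacities from nearby points are mutually contiguous, although, unlike in the linear case, they need not be close in total variation at any time. If from every point each nonempty open set can be reached at time one under some admissible law, this yields a Harnack-type inequality and Doob's theorem: a tight invariant sublinear expectation is unique and attracts every point in total variation. Doob's theorem fails if only upper semicontinuous functions are smoothed. Continuity in total variation is recovered under a qualitative Krylov estimate for an underlying process and, given a moment bound, at centres of self-similarity.
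\end{abstract}

\maketitle

\section{Introduction}

A \emph{nonlinear Markov process} describes a random system whose law is only known to belong to a set \(\cR(x)\), which depends on the starting point \(x\). Examples are Peng's \(G\)-Brownian motion \cite{Peng} and, more generally, semimartingales whose characteristics may vary in a state dependent set \cite{Hol}. The Markov property of such a process is reflected in the semigroup law for the sublinear operators
\begin{equation}\label{eq: intro}
T_t\psi(x) = \sup_{P \in \cR(x)} \bE^P\big[\psi(X_t)\big], \quad t \geq 0.
\end{equation}

Criens and Niemann discovered that these operators can regularize. For one-dimensional elliptic diffusions \cite{CN1}, and for multidimensional diffusions with uncertain drift and certain uniformly elliptic volatility \cite{CN2}, they proved the \emph{strong \(\usc_b\)--Feller property}: \(T_t\psi\) is continuous whenever \(t>0\) and \(\psi\) is bounded and upper semicontinuous. Criens obtained results of this type in infinite dimensions \cite{C22} and for controlled diffusions with measurable coefficients \cite{C24}.

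For linear semigroups, much of the value of smoothing lies in the following three facts, which require no knowledge of the underlying equation.
\begin{enumerate}
\item[(L1)] If upper semicontinuous functions are smoothed, then so are all bounded Borel functions. The latter is the \emph{strong Feller property}.
\item[(L2)] A strong Feller semigroup is \emph{ultra Feller}, i.e., its transition laws depend continuously on the starting point in total variation (Mokobodzki, see \cite[Chapter IX]{DM}).
\item[(L3)] An irreducible strong Feller semigroup with an invariant distribution converges to it in total variation (Doob and Khasminskii, see \cite{DZ,Doob,Kh,Sei}).
\end{enumerate}
The first fact uses the symmetry \(T_t(-\psi) = -T_t\psi\). The usual proofs of the other two use that a strong Feller kernel is dominated by a single measure. Neither tool is available for \eqref{eq: intro}. Under volatility uncertainty, the admissible laws of \(X_t\) are in general not dominated, even for a fixed starting point.

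In this paper we decide which of these facts survive, for semigroups given by compact, convex and locally uniformly tight sets of laws on a Polish space (Standing Assumption~\ref{SA}). \emph{The statements \textup{(L1)} and \textup{(L2)} are false, but \textup{(L3)} is true.} The reason is that (L2) has a substitute. We show that every strong Feller semigroup satisfies
\begin{equation}\label{eq: intro contiguity}
T_t\psi_n(y_n) \to 0 \quad \Longrightarrow \quad T_t\psi_n(x_n) \to 0
\end{equation}
whenever \(t>0\), the functions \(0 \leq \psi_n \leq 1\) are Borel, and \((x_n)\) and \((y_n)\) have the same limit (Theorem~\ref{thm: contiguity}). In Le Cam's terminology, continuity in total variation is replaced by contiguity. In particular, the qualitative strong Feller property forces a strict local decay of oscillations, uniformly in the test function.

We call the semigroup irreducible if, from every point, each nonempty open set can be reached at time one under \emph{some} admissible law. For irreducible strong Feller semigroups we obtain a Harnack-type inequality (Corollary~\ref{cor: harnack}) and Doob's theorem for tight invariant sublinear expectations, with an exponential rate under a Lyapunov condition (Theorem~\ref{thm: doob}). If there is merely one stationary admissible law, then all bounded orbits converge to constants exactly when the semigroup is recurrent (Theorem~\ref{thm: recurrence}). On compact spaces we also solve the ergodic problem for bounded running rewards (Theorem~\ref{thm: cell}).

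Theorem~\ref{thm: examples} shows that these results are sharp in two respects. Contiguity cannot be improved to continuity in total variation, and the smoothing property from \cite{CN1,CN2} does not suffice for Doob's theorem. Both counterexamples are jump processes, and we leave open whether such examples exist among diffusions with continuous coefficients. On the positive side, (L2) holds under a qualitative Krylov estimate (Theorem~\ref{thm: krylov}) and, with a H\"older rate, at centres of self-similarity under a moment bound (Theorem~\ref{thm: scaling}).

Let us comment on related literature. Invariant sublinear expectations were constructed in \cite{HLWZ} for dissipative \(G\)-diffusions, and an ergodic theory for sublinear semigroups was developed in \cite{FZ}. Closest to our work are the Harris-type contraction theorems for nonlinear Markov operators of Shen, Stannat and Obermayer \cite{SSO} and of Zhao and Zhao \cite{ZZ}. Theorems of this type take a Lyapunov function and a small set condition as their input. We derive the small set condition from continuity and irreducibility alone, and we need no Lyapunov function for convergence. For the exponential rate we claim no new contraction argument, as Lemma~\ref{lem: harris} follows Hairer and Mattingly \cite{HM}.

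Some other ingredients have classical origins. The nested balls in Lemma~\ref{lem: balls} are a device familiar from the theory of pointwise compactness \cite{BFT}. Combining a half-relaxed limit with a Liouville property, as we do at the start of the proof of Theorem~\ref{thm: recurrence}, is known from viscosity theory, see \cite{BC}. Theorem~\ref{thm: krylov} is a nonlinear relative of a criterion of Schilling and Wang \cite{SW}, and its proof is inspired by Mokobodzki's compactness theorem for excessive functions, see \cite{DM}.

\section{Main Results}

\subsection{The Setting}
Let \((E,\rho)\) be a complete separable metric space. We write \(B_b\), \(\usc_b\) and \(C_b\) for the bounded Borel, bounded upper semicontinuous and bounded continuous functions on \(E\). Probability measures on \(E\) carry the weak topology. Convergence \emph{on compacts} means uniform convergence on every compact subset of \(E\). We set \(\osc_K \psi := \sup_K \psi - \inf_K \psi\) and \(\osc := \osc_E\).

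A \emph{tight sublinear expectation} is a functional of the form
\[
\Lambda(\psi) = \sup_{\mu \in I} \mu(\psi),
\]
where \(I\) is a nonempty, convex and compact set of probability measures. We use this formula for bounded and for nonnegative Borel functions. By the Hahn--Banach theorem, \(I\) consists of all probability measures \(\mu\) with \(\mu \leq \Lambda\) on \(C_b\). The \emph{total variation distance} of two such functionals is
\[
\dd(\Lambda,\Lambda') := \sup\big\{ |\Lambda(\psi) - \Lambda'(\psi)| \colon \psi \in B_b,\ 0 \leq \psi \leq 1 \big\}.
\]
By the minimax theorem, it is the Hausdorff distance in total variation of the two representing sets.

\begin{SA}\label{SA}
For all \(t \geq 0\) and \(x \in E\), the map \(\psi \mapsto T_t\psi(x)\) is a tight sublinear expectation, with representing set \(R_t(x)\). Moreover:
\begin{enumerate}
\item[(i)] \(T_t(C_b) \subset C_b\), \(T_0 = \operatorname{id}\) and \(T_sT_t = T_{s+t}\) on \(C_b\), for all \(s,t \geq 0\).
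\item[(ii)] For every \(t>0\) and every compact \(K \subset E\), the set \(\bigcup_{s \leq t,\, x \in K} R_s(x)\) is tight.
\end{enumerate}
\end{SA}

If \(E\) is compact, every semigroup of monotone, sublinear and constant preserving maps on \(C_b\) is of this form. We abbreviate \(\dd_t(x,y) := \dd(T_t(\cdot)(x), T_t(\cdot)(y))\), and we introduce the support
\[
F_t(x) := \big\{ z \in E \colon T_t\1_U(x) > 0 \text{ for all open } U \ni z \big\}.
\]
This set is closed and, as \(E\) has a countable base, every \(\mu \in R_t(x)\) is concentrated on it.

\begin{definition}
The semigroup \((T_t)\) is called
\begin{enumerate}
\item[\textup{(i)}] \emph{strong \(\usc_b\)--Feller} if \(T_t(\usc_b) \subset C_b\) for all \(t>0\);
\item[\textup{(ii)}] \emph{strong Feller} if \(T_t(B_b) \subset C_b\) for all \(t>0\);
\item[\textup{(iii)}] \emph{ultra Feller} if \(\lim_{y \to x}\dd_t(x,y) = 0\) for all \(t>0\) and \(x \in E\);
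\item[\textup{(iv)}] \emph{irreducible} if \(F_1(x) = E\) for all \(x \in E\).
\end{enumerate}
\end{definition}

The choice of time one in (iv) is only a normalization.

\subsection{Contiguity}
The following theorem is the key result of this paper.

\begin{theorem}[Contiguity]\label{thm: contiguity}
Suppose that \((T_t)\) is strong Feller. Let \(0<r<t\), let \(x_n \to x\) and \(y_n \to y\), and assume that \(F_r(x) \subset F_r(y)\). Then, for all Borel functions \(0 \leq \psi_n \leq 1\),
\[
T_t\psi_n(y_n) \to 0 \quad \Longrightarrow \quad T_t\psi_n(x_n) \to 0.
\]
\end{theorem}

The assumption on the supports is void for \(x=y\), which gives \eqref{eq: intro contiguity}.

\begin{corollary}\label{cor: harnack}
Suppose that \((T_t)\) is strong Feller.
\begin{enumerate}
\item[\textup{(i)}] For all \(t>0\) and \(x \in E\), we have \(\limsup_{y,z \to x} \dd_t(y,z) < 1\).
\item[\textup{(ii)}] Suppose in addition that \((T_t)\) is irreducible. Let \(t>1\) and let \(K\) be compact. Then, for every \(\epsilon>0\), there is a constant \(C\) such that
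\begin{equation}\label{eq: harnack}
\sup_K T_t\psi \leq \epsilon \|\psi\|_\infty + C \inf_K T_t\psi \quad \text{for all } 0 \leq \psi \in B_b.
\end{equation}
Moreover, \(\sup_{x,y \in K}\dd_t(x,y) < 1\).
\end{enumerate}
\end{corollary}

\subsection{Ergodicity}
A tight sublinear expectation \(\Lambda\) is \emph{invariant} if \(\Lambda(T_t\phi) = \Lambda(\phi)\) for all \(t \geq 0\) and \(\phi \in C_b\).

\begin{remark}\label{rem: existence}
An invariant \(\Lambda\) exists as soon as \(\bigcup_{t \geq 0} R_t(x_0)\) is tight for one point \(x_0\). Indeed, the compact convex set \(\bigcap_{t} \overline{\operatorname{conv}} \bigcup_{s \geq t} R_s(x_0)\) represents the invariant functional \(\phi \mapsto \limsup_{t \to \infty} T_t\phi(x_0)\) on \(C_b\).
\end{remark}

\begin{theorem}[Doob's Theorem]\label{thm: doob}
Suppose that \((T_t)\) is strong Feller and irreducible.
\begin{enumerate}
\item[\textup{(i)}] If \(\Lambda\) is an invariant tight sublinear expectation, then it is the only one, and
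\[
\lim_{t \to \infty}\, \sup_{x \in K}\, \dd\big(T_t(\cdot)(x), \Lambda\big) = 0 \quad \text{for every compact } K.
\]
\item[\textup{(ii)}] Let \(V \colon E \to [0,\infty]\) have compact sublevel sets and be finite somewhere. If \(T_1V \leq \gamma V + L\) for some \(\gamma \in (0,1)\) and \(L>0\), then such a \(\Lambda\) exists, and there are \(M,c>0\) with
\[
\dd\big(T_t(\cdot)(x), \Lambda\big) \leq M e^{-ct}\,(1+V(x)), \quad t \geq 0,\ x \in E.
\]
\end{enumerate}
\end{theorem}

On a compact space one can take \(V=0\), so the convergence is always exponential. On noncompact spaces, tightness of \(\Lambda\) is a stability requirement on all admissible laws. The next theorem allows some of them to escape to infinity. We call a probability measure \(\pi\) a \emph{stationary law} if \(\pi(\phi) \leq \pi(T_1\phi)\) for all \(\phi \in C_b\). We call \((T_t)\) \emph{recurrent} if every \(h \in C_b\) with \(T_1h \leq h\) is constant.

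\begin{theorem}\label{thm: recurrence}
Suppose that \((T_t)\) is strong Feller and irreducible, and that it has a stationary law. Then the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] \((T_t)\) is recurrent.
\item[\textup{(b)}] For every \(\psi \in B_b\), the functions \(T_t\psi\) converge on compacts to a constant as \(t \to \infty\).
\end{enumerate}
\end{theorem}

Adding a bounded running reward to \eqref{eq: intro} changes the value at time \(t\) by at most a multiple of \(t\). The associated ergodic problem is usually solved with an equicontinuity estimate. It turns out that none is needed.

\begin{theorem}[Ergodic Problem]\label{thm: cell}
Suppose that \(E\) is compact and that \((T_t)\) is strong Feller and irreducible. Let \((S_t)_{t \geq 0}\) be a semigroup of monotone maps on \(C_b\) such that, for some \(C>0\),
\[
S_t(\phi+c) = S_t\phi + c, \qquad \|S_t\phi - T_t\phi\|_\infty \leq Ct, \qquad \phi \in C_b,\ c \in \bR,\ t \geq 0.
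\]
Then there is exactly one \(\lambda \in \bR\) for which some \(h \in C_b\) satisfies \(S_th = h + \lambda t\) for all \(t \geq 0\).
\end{theorem}

\subsection{The Ultra Feller Property}
The results above cannot be deduced from a nonlinear version of Mokobodzki's theorem, because no such version holds.

\begin{theorem}\label{thm: examples}
On the compact space \(E = \{1,2,\dots,\infty\}\) there exist
\begin{enumerate}
\item[\textup{(i)}] an irreducible strong Feller semigroup with \(\dd_t(n,\infty) \geq e^{-t}\) for all \(t>0\) and \(n \in \N\);
\item[\textup{(ii)}] an irreducible strong \(\usc_b\)--Feller semigroup with two different invariant tight sublinear expectations.
\end{enumerate}
\end{theorem}

By (i), the bound \(1\) in Corollary~\ref{cor: harnack}\,(i) cannot be lowered. By Theorem~\ref{thm: doob}, the semigroup in (ii) is not strong Feller. Since \(E\) is compact, it even has the uniform strong \(\usc_b\)--Feller property from \cite{CN2}.

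We now give two situations in which continuity in total variation does hold. The first one involves only time integrals of the transition laws, so the laws at a fixed time may be singular.

\begin{condition}\label{cond: krylov}
There are a probability measure \(\nu\) on \(E\) and sets \(\cR(x)\), \(x \in E\), of laws on the space of c\`adl\`ag paths in \(E\), with coordinate process \(X\), such that:
\begin{enumerate}
\item[\textup{(i)}] The formula \eqref{eq: intro} holds for all \(\psi \in C_b\).
\item[\textup{(ii)}] For \(P \in \cR(x)\) and \(s \geq 0\), the conditional law of \(X_{s+\cdot}\) given \((X_r)_{r \leq s}\) belongs \(P\)-a.s.\ to \(\cR(X_s)\).
\item[\textup{(iii)}] For every compact \(K\) and \(\epsilon>0\) there is a \(\delta>0\) such that \(\bE^P[\int_0^1 \1_A(s,X_s)\,ds] \leq \epsilon\) for all \(x \in K\), \(P \in \cR(x)\) and Borel sets \(A \subset [0,1] \times E\) with \((ds \otimes \nu)(A) \leq \delta\).
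\end{enumerate}
\end{condition}

\begin{theorem}\label{thm: krylov}
Suppose that Condition~\ref{cond: krylov} holds. Then \((T_t)\) is ultra Feller.
\end{theorem}

\begin{remark}
No smoothing is assumed in Theorem~\ref{thm: krylov}, but it is essential that time is continuous. To see this, let \(\nu\) be the fair coin measure on \(\{0,1\}^\N\), let \(\nu_n := \nu(\,\cdot \mid y_n = 1) \leq 2\nu\), and set
\[
T\psi(x) := \nu(\psi) + \sup_n\, x_n \big(\nu_n(\psi) - \nu(\psi)\big)^+.
\]
Since \(\nu_n(\psi) \to \nu(\psi)\), the operator \(T\) maps \(B_b\) to \(C_b\). For \(\psi(y) = y_n\) we get \(T^k\psi(x) = 1 - 2^{-k}(1-x_n)\). Hence no power of \(T\) is ultra Feller.
\end{remark}

The second situation requires no domination at all.

\begin{theorem}\label{thm: scaling}
Suppose that \((T_t)\) is strong Feller. Let \(o \in E\), let \(\delta\) be a homeomorphism of \(E\), and let \(\kappa,\tau \in (0,1)\) and \(p,L>0\). Set \(V := \rho(\cdot,o)^p\) and assume that
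\[
\rho(\delta x,o) = \kappa\rho(x,o), \qquad T_t(\phi \circ \delta) = (T_{\tau t}\phi) \circ \delta, \qquad T_1V \leq L(1+V)
\]
for all \(x \in E\), \(t>0\) and \(\phi \in C_b\). Then there are \(\alpha>0\) and constants \(C_t\) such that \(\dd_t(x,o) \leq C_t\,\rho(x,o)^\alpha\) for all \(x \in E\) and \(t>0\).
\end{theorem}

For a translation invariant semigroup on \(\bR^d\), this estimate transfers from the origin to every point.

\subsection{An Application to Nonlinear Kolmogorov Equations}
Let \(F\) be a compact metrizable space and let \(b \colon F \times \bR^d \to \bR^d\) and \(a \colon F \times \bR^d \to \mathbb{S}^d_+\) be two functions. Set \(\Theta(x) := \{(b(f,x),a(f,x)) \colon f \in F\}\) and
\[
L^f\phi(x) := \langle b(f,x), \nabla\phi(x)\rangle + \tfrac12 \operatorname{tr}\big[a(f,x)\nabla^2\phi(x)\big].
\]
As in \cite{CN2}, let \(\cR(x)\) be the set of laws of continuous semimartingales \(X\) that start in \(x\) and have absolutely continuous characteristics with densities in \(\Theta(X)\). Then \eqref{eq: intro} defines the value function associated with the equation \(\partial_t u = \sup_{f \in F} L^fu\), \(u(0,\cdot) = \psi\).

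\begin{condition}\label{cond: diffusion}
The functions \(b\) and \(a\) are bounded and continuous, \(a\) is uniformly elliptic, and every set \(\Theta(x)\) is convex. Either \(a\) does not depend on \(f\), or \(b\) and \(a\) are Lipschitz continuous in \(x\), uniformly in \(f\).
\end{condition}

\begin{corollary}\label{cor: pde}
Suppose that Condition~\ref{cond: diffusion} holds and that some nonnegative \(W \in C^2(\bR^d)\) satisfies \(\min_{f \in F} L^fW \leq -1\) outside a compact set. Then, for every \(\psi \in B_b\), the value function \(T_t\psi\) converges locally uniformly to a constant as \(t \to \infty\).
\end{corollary}

Because of the minimum, only one choice of the coefficients has to be stabilizing.

\begin{proof}
It is standard that the sets \(\cR(x)\) are convex, compact, locally uniformly tight and stable under conditioning, and that the semigroup law holds, see \cite{CN2,ENJ,Hol}. The inclusion \(T_t(C_b) \subset C_b\) is the main result of \cite{CN2} if \(a\) does not depend on \(f\), and it is classical in the Lipschitz case \cite{ENJ,Kry}. Krylov's estimate \cite[Section 2.3]{Kry} states that \(\bE^P[\int_0^1 |g(s,X_s)|\,ds] \leq C\|g\|_{L^{d+1}}\), where \(C\) depends only on \(d\) and the bounds on the coefficients. Together with tightness, it gives Condition~\ref{cond: krylov}\,(iii) for the standard Gaussian measure \(\nu\). Hence \((T_t)\) is strong Feller by Theorem~\ref{thm: krylov}.

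A partition of unity and the convexity of \(\Theta\) provide a continuous selection of \(\Theta\) whose generator \(L^0\) satisfies \(L^0W \leq -\frac12 + C\1_K\) for a compact set \(K\). The martingale problem for \(L^0\) is well-posed, and its transition kernels \(P_t\) are Feller \cite[Section 7.2]{SV} and have full support \cite{SV72}. In particular, \((T_t)\) is irreducible. It\^o's formula gives \(C\int_0^t P_s(0,K)\,ds \geq t/2 - W(0)\). So the averages \(t^{-1}\int_0^t P_s(0,\cdot)\,ds\) have a nonzero vague limit point \(\pi\). The Feller property yields \(\pi P_1 \leq \pi\), and equality holds because both sides have the same mass. Now normalize \(\pi\) and apply Lemma~\ref{lem: kernel} below and Theorem~\ref{thm: recurrence}.
\end{proof}

\section{Proof of Theorem \ref{thm: contiguity}}

We start with some elementary properties.

\begin{lemma}\label{lem: basic}
Let \(\Lambda\) and \(\Lambda'\) be tight sublinear expectations.
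\begin{enumerate}
\item[\textup{(i)}] If \(\psi_n \uparrow \psi\) in \(B_b\), or \(\psi_n \downarrow \psi\) in \(\usc_b\), then \(\Lambda(\psi_n) \to \Lambda(\psi)\). Further, for \(\psi \in B_b\),
\[
\Lambda(\psi) = \sup\big\{\Lambda(\phi) \colon \phi \in \usc_b,\ \inf\psi \leq \phi \leq \psi\big\}.
\]
\item[\textup{(ii)}] Let \(c,C \geq 0\). If \(\Lambda(\psi) \leq c + C\Lambda'(\psi)\) holds for all continuous \(0 \leq \psi \leq 1\), then it holds for all Borel \(0 \leq \psi \leq 1\). In particular, \(\dd\) can be computed with continuous functions, and \(\dd_t\) is nonincreasing in \(t\).
\item[\textup{(iii)}] \(T_t(\usc_b) \subset \usc_b\). If \((T_t)\) is strong Feller, then \(T_sT_t = T_{s+t}\) on \(B_b\).
\item[\textup{(iv)}] If a bounded sequence \((\psi_n) \subset B_b\) tends to zero on compacts, then so does \(\sup_{s \leq t} T_s|\psi_n|\) for every \(t>0\).
\end{enumerate}
\end{lemma}

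\begin{proof}
(i) For increasing sequences we exchange two suprema. For decreasing sequences in \(\usc_b\), the maps \(\mu \mapsto \mu(\psi_n)\) are upper semicontinuous and decrease on a compact set, so their maxima converge to the maximum of the limit. The last formula follows from Lusin's theorem, applied to each \(\mu\).

(ii) Every upper semicontinuous function with values in \([0,1]\) is a decreasing limit of continuous ones. Now use (i) twice.

(iii) The same approximation gives the first claim and the semigroup law on \(\usc_b\). Let \(\psi \in B_b\) and \(t>0\), and let \(\phi\) run through the upward directed set of minorants from (i). We have \(T_{s+t}\phi = T_sT_t\phi \leq T_sT_t\psi\), so that \(T_{s+t}\psi \leq T_sT_t\psi\). The functions \(T_t\phi\) are continuous. By Lindel\"of's theorem, there is therefore an increasing sequence \((\phi_n)\) of minorants with \(T_t\phi_n \uparrow T_t\psi\). Hence \(T_sT_t\psi = \lim_n T_{s+t}\phi_n \leq T_{s+t}\psi\).

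(iv) This follows from part (ii) of Standing Assumption~\ref{SA}.
\end{proof}

In general, \(T_t\) is not continuous along decreasing sequences of Borel functions. Nevertheless, the limit of the images is always continuous. The proof uses the smoothing property twice.

\begin{lemma}\label{lem: monotone}
Suppose that \((T_t)\) is strong Feller. If \((\psi_n)\) is a decreasing sequence of Borel functions with values in \([0,1]\) and \(t>0\), then \(\inf_n T_t\psi_n\) is continuous.
\end{lemma}

\begin{proof}
The continuous functions \(T_{t/2}\psi_n\) decrease to some \(g \in \usc_b\). By Lemma~\ref{lem: basic}\,(i) and (iii), we have \(T_t\psi_n \downarrow T_{t/2}g\), which is continuous.
\end{proof}

The next lemma takes over the role of almost everywhere convergence with respect to a dominating measure.

\begin{lemma}\label{lem: balls}
Let \(F\) be a nonempty complete separable metric space, and let \(g_n \colon F \to [0,\infty)\) be continuous. Assume that \(\inf_U g_n \to 0\) for every nonempty open \(U \subset F\). Then there is a subsequence such that \(\sum_k g_{n_k}\) is finite on a dense subset of \(F\).
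\end{lemma}

\begin{proof}
Let \((U_j)_{j \geq 1}\) be a base of nonempty open sets, and put \(B_{j,j-1} := U_j\) and \(n_0 := 0\). Suppose that \(n_{k-1}\) and nonempty open sets \(B_{j,k-1}\), \(j \leq k\), are given. Choose \(n_k > n_{k-1}\) such that the infimum of \(g_{n_k}\) over each of these \(k\) sets is less than \(2^{-k}\). For \(j \leq k\), choose an open ball \(B_{j,k}\) of radius at most \(2^{-k}\) with
\[
\overline{B_{j,k}} \subset B_{j,k-1} \cap \{g_{n_k} < 2^{-k}\}.
\]
By completeness, \(\bigcap_{k \geq j}\overline{B_{j,k}}\) contains a point \(z_j\). It satisfies \(z_j \in U_j\) and \(g_{n_k}(z_j) < 2^{-k}\) for all \(k \geq j\). The set \(\{z_j \colon j \geq 1\}\) has the desired properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: contiguity}]
Assume that \(T_t\psi_n(y_n) \to 0\). Since the hypotheses pass to subsequences, it suffices to prove that \(T_t\psi_n(x_n) \to 0\) along some subsequence. Set \(F := F_r(y)\) and \(g_n := T_{t-r}\psi_n \in C_b\). If an open set \(U\) meets \(F\), then
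\[
T_t\psi_n(y_n) = T_rg_n(y_n) \geq \Big(\inf_{U \cap F} g_n\Big)\, T_r\1_{U \cap F}(y_n).
\]
By the strong Feller property, the last factor converges to \(T_r\1_{U \cap F}(y) = T_r\1_U(y) > 0\). Thus \(\inf_{U \cap F} g_n \to 0\). By Lemma~\ref{lem: balls}, after passing to a subsequence, \(\sum_n g_n\) is finite on a dense subset of \(F\).

Define \(\Psi_N := \sup_{n \geq N}\psi_n\) and \(g := \inf_N T_{t-r}\Psi_N\). Since
\[
0 \leq g \leq T_{t-r}\Psi_N \leq \sum_{n \geq N} g_n,
\]
the function \(g\) vanishes on a dense subset of \(F\). It is continuous by Lemma~\ref{lem: monotone}. Hence it vanishes on \(F\), and in particular on \(F_r(x)\). Lemma~\ref{lem: basic}\,(i) now gives
\[
T_t\Psi_N(x) = T_r(T_{t-r}\Psi_N)(x) \downarrow T_rg(x) = 0.
\]
Finally, for every \(N\), the continuity of \(T_t\Psi_N\) yields
\[
\limsup_{n \to \infty} T_t\psi_n(x_n) \leq \lim_{n \to \infty} T_t\Psi_N(x_n) = T_t\Psi_N(x).
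\]
Letting \(N \to \infty\) finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: harnack}]
If (i) fails, there are \(x_n,y_n \to x\) and Borel functions \(0 \leq \psi_n \leq 1\) with \(T_t\psi_n(x_n) \to 1\) and \(T_t\psi_n(y_n) \to 0\). This contradicts Theorem~\ref{thm: contiguity} with \(r = t/2\).

If \eqref{eq: harnack} fails, there are \(x_n,y_n \in K\) and \(0 \leq \psi_n \leq 1\) with \(T_t\psi_n(x_n) > \epsilon + nT_t\psi_n(y_n)\). Along convergent subsequences, this contradicts Theorem~\ref{thm: contiguity} with \(r=1\).

For the last claim, take \(\epsilon = 1/2\) and \(C \geq 1\) in \eqref{eq: harnack}, and let \(0 \leq \psi \leq 1\). Then \(\inf_K T_t\psi \geq 1/(4C)\) or \(\sup_K T_t\psi \leq 3/4\). In both cases, \(\osc_K T_t\psi \leq 1 - 1/(4C)\).
\end{proof}

\section{Proofs of Theorems \ref{thm: doob}, \ref{thm: recurrence} and \ref{thm: cell}}

\begin{proof}[Proof of Theorem \ref{thm: recurrence}]
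Let \(\pi\) be a stationary law. For \(\phi \in C_b\), the sequence \((\pi(T_k\phi))_{k \in \N}\) is nondecreasing. We also note the following consequence of irreducibility:
\begin{equation}\label{eq: smp}
g \geq 0 \text{ bounded and lower semicontinuous}, \quad T_1g(x) = 0 \text{ for some } x \quad \Longrightarrow \quad g \equiv 0.
\end{equation}

Assume (b), and let \(h \in C_b\) satisfy \(T_1h \leq h\). Then \(T_kh\) decreases to a constant \(m \leq h\). Therefore \(0 \leq \pi(T_1(h-m)) \leq \lim_k \pi(T_k(h-m)) = 0\), and \eqref{eq: smp} gives \(h \equiv m\).

Now assume (a). Replacing \(\psi\) by \(T_1\psi\), we may take \(\psi \in C_b\). Set \(u_k := T_k\psi\) for \(k \in \N\), and define the bounded lower semicontinuous function
\[
\underline u(x) := \inf\Big\{\liminf_{n \to \infty} u_{k_n}(x_n) \colon k_n \to \infty,\ x_n \to x\Big\}.
\]

\emph{Step 1: \(\underline u\) is constant.} Let \(\phi \in C_b\) with \(\phi \leq \underline u\). Then \((\phi-u_k)^+ \to 0\) on compacts. Since \(T_1\phi \leq u_{k+1} + T_1(\phi-u_k)^+\), Lemma~\ref{lem: basic}\,(iv) shows that \(T_1\phi \leq \underline u\). Letting \(\phi\) increase to \(\underline u\), we get \(T_1\underline u \leq \underline u\). Thus \(h := T_1\underline u\) is continuous and satisfies \(T_1h \leq h\), so it equals a constant \(m \leq \underline u\). By \eqref{eq: smp}, \(\underline u \equiv m\). Subtracting \(m\) from \(\psi\), we may assume that \(m=0\).

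\emph{Step 2: Convergence.} By Step 1, \(u_k^- \to 0\) on compacts. Set \(v_k := T_2(u_{k-2}^+) \geq 0\). Then
\begin{equation}\label{eq: vk}
0 \leq v_k - u_k \leq T_2(u_{k-2}^-) \to 0 \quad \text{on compacts}.
\end{equation}
As \(\underline u \equiv 0\), there are \(k_n \to \infty\) and a convergent sequence \((x_n)\) with \(u_{k_n}(x_n) \to 0\), and hence \(v_{k_n}(x_n) \to 0\). Applying \eqref{eq: harnack} on compact sets that contain \((x_n)\), we see that \(v_{k_n}\) and \(u_{k_n}\) tend to zero on compacts. In particular, \(\pi(u_{k_n}) \to 0\).

By monotonicity, the whole sequence \(\pi(u_k)\) tends to zero, and by \eqref{eq: vk} so does \(\pi(v_k)\). Consequently, \(\inf_K v_k \to 0\) for every compact \(K\) with \(\pi(K)>0\). A second application of \eqref{eq: harnack} shows that \(v_k\) and \(u_k\) tend to zero on compacts. Finally, \(|T_{k+s}\psi| \leq T_s|u_k|\) for \(s \in [0,1]\), and Lemma~\ref{lem: basic}\,(iv) gives (b).
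\end{proof}

The hypotheses of Theorem~\ref{thm: recurrence} can be checked with a single linear kernel, which does not have to be strong Feller.

\begin{lemma}\label{lem: kernel}
Let \(P\) be a Markov kernel such that, for every \(x\), the measure \(P(x,\cdot)\) belongs to \(R_1(x)\) and has full support. If \(P\) has an invariant probability measure \(\pi\), then \(\pi\) is a stationary law and \((T_t)\) is recurrent.
\end{lemma}

\begin{proof}
We have \(\pi(\phi) = \pi(P\phi) \leq \pi(T_1\phi)\). Let \(h \in C_b\) satisfy \(T_1h \leq h\). Then \(Ph \leq h\), with equality \(\pi\)-a.e.\ by invariance. Hence
\[
\iint (h(y)-h(x))^2\,P(x,dy)\,\pi(dx) = \pi(Ph^2) - 2\pi(h\,Ph) + \pi(h^2) = 0.
\]
Thus, for some \(x\), the continuous function \(h\) is constant \(P(x,\cdot)\)-a.e., and therefore everywhere.
\end{proof}

\begin{lemma}\label{lem: selection}
Suppose that \((T_t)\) is irreducible and has an invariant tight sublinear expectation \(\Lambda\). Then a kernel \(P\) and a measure \(\pi\) as in Lemma~\ref{lem: kernel} exist.
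\end{lemma}

\begin{proof}
Let \((\phi_k) \subset C_b\) be convergence determining with \(|\phi_k| \leq 1\). The map \(J\mu := (2^{-k}\mu(\phi_k))_{k \geq 1}\) is an affine homeomorphism from the probability measures onto a subset of \(\ell^2\). The set \(C(x) := J(R_1(x))\) is compact and convex. Its support function is \(c \mapsto T_1\phi^c(x)\), where \(\phi^c := \sum_k 2^{-k}c_k\phi_k\). The set \(\{\phi^c \colon \|c\|_{\ell^2} \leq 1\}\) is totally bounded in the supremum norm and \(T_1\) is nonexpansive. Hence the functions \(T_1\phi^c\), \(\|c\|_{\ell^2} \leq 1\), are equicontinuous. In other words, \(x \mapsto C(x)\) is continuous for the Hausdorff distance.

Let \((c^j)_{j \geq 1}\) be dense in \(\ell^2\), and let \(J\mu_j(x)\) be the point of \(C(x)\) nearest to \(c^j\). By uniqueness of nearest points and compactness, \(x \mapsto \mu_j(x)\) is continuous. Further, \(\{\mu_j(x) \colon j \geq 1\}\) is dense in \(R_1(x)\). Thus
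\[
P(x,\cdot) := \sum_{j \geq 1} 2^{-j}\mu_j(x) \in R_1(x)
\]
is a Feller kernel. For a nonempty open set \(U\), the set \(\{\mu \in R_1(x) \colon \mu(U)>0\}\) is nonempty and relatively open, so it contains some \(\mu_j(x)\). Hence \(P(x,\cdot)\) has full support.

Let \(I\) be the set that represents \(\Lambda\). For \(\mu \in I\) and \(\phi \in C_b\), we have \(\mu(P\phi) \leq \Lambda(T_1\phi) = \Lambda(\phi)\), that is, \(\mu P \in I\). As \(I\) is convex and compact, the Krylov--Bogoliubov argument provides \(\pi\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: doob}\,(i)]
By Lemmata~\ref{lem: kernel} and \ref{lem: selection} and Theorem~\ref{thm: recurrence}, every orbit \(T_t\psi\) converges on compacts to a constant. If \(\psi\) is lower semicontinuous, then \(\Lambda(T_t\psi) = \Lambda(\psi)\) by monotone approximation, and tightness shows that the constant is \(\Lambda(\psi)\). This proves uniqueness. It remains to show that the convergence is uniform in \(\psi\).

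Choose a compact set \(K_0\) with \(\Lambda(\1_{K_0^c}) < 1/2\), and put \(\theta := \sup_{x,y \in K_0}\dd_2(x,y)\). By Corollary~\ref{cor: harnack}, \(\theta<1\). Let \(K\) be any compact set. By the first paragraph, there is an \(s\) with \(T_s\1_{K_0^c} \leq 1/2\) on \(K\). For \(g \in B_b\), it follows that
\[
\tfrac12\Big(\inf_{K_0} g + \inf_E g\Big) \leq T_sg \leq \tfrac12\Big(\sup_{K_0} g + \sup_E g\Big) \quad \text{on } K.
\]
Taking \(g = T_2\phi\), we obtain
\begin{equation}\label{eq: osc}
\osc_K T_{s+2}\phi \leq \tfrac{1+\theta}{2}\osc\phi, \quad \phi \in B_b.
\end{equation}
Here \(s\) depends on \(K\), but \(\theta\) does not. Define
\[
D := \sup_{K' \text{ compact}}\ \limsup_{t \to \infty}\ \sup_{x,y \in K'}\dd_t(x,y) \in [0,1].
\]
Given \(\epsilon>0\), choose a compact set \(K'\) with \(T_{s+2}\1_{E \setminus K'} \leq \epsilon\) on \(K\). For all large \(t\) and all Borel \(0 \leq \psi \leq 1\), the function \(u := T_t\psi\) satisfies \(\osc_{K'}u \leq D+\epsilon\). Let \(\phi\) be the truncation of \(u\) at the levels \(\inf_{K'}u\) and \(\sup_{K'}u\). Then \(\osc\phi \leq D+\epsilon\) and \(|u-\phi| \leq \1_{E \setminus K'}\), so \eqref{eq: osc} gives
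\[
\osc_K T_{t+s+2}\psi \leq \tfrac{1+\theta}{2}(D+\epsilon) + 2\epsilon.
\]
As \(K\) and \(\epsilon\) were arbitrary, \(D \leq \frac{1+\theta}{2}D\), that is, \(D=0\).

For continuous \(0 \leq \psi \leq 1\) and \(x \in K \subset K'\), invariance yields
\[
|T_t\psi(x) - \Lambda(\psi)| = |T_t\psi(x) - \Lambda(T_t\psi)| \leq \sup_{y,z \in K'}\dd_t(y,z) + \Lambda(\1_{E \setminus K'}).
\]
The claim follows from \(D=0\), the tightness of \(\Lambda\) and Lemma~\ref{lem: basic}\,(ii).
\end{proof}

For the rate we use the argument from \cite{HM}. We include it to show that it needs no linearity.

\begin{lemma}\label{lem: harris}
Let \(Q\) be an operator with \(Q(C_b) \subset C_b\) such that every map \(\psi \mapsto Q\psi(x)\) is a tight sublinear expectation. Let \(V \colon E \to [0,\infty]\) be Borel with \(QV \leq \gamma V + L\), where \(\gamma \in (0,1)\) and \(L>0\). Set \(A := 4L/(1-\gamma)\) and assume that, for some \(\theta \in (0,1)\),
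\[
\osc_{\{V \leq A\}} Q\phi \leq \theta\osc\phi, \quad \phi \in C_b.
\]
Then there are \(q \in (0,1)\) and \(M>0\) such that \(|Q^n\phi(x) - Q^n\phi(y)| \leq Mq^n(1+V(x)+V(y))\) for all \(n \geq 0\), \(x,y \in E\) and continuous \(0 \leq \phi \leq 1\).
\end{lemma}

\begin{proof}
We may assume that \(V\) is finite somewhere. Put \(\beta := (1-\theta)/(2L)\), and let \(N(\phi)\) be the smallest constant such that
\[
|\phi(x)-\phi(y)| \leq N(\phi)(2+\beta w), \quad w := V(x)+V(y),
\]
whenever \(w<\infty\). It suffices to find \(q<1\) such that \(N(\phi) \leq 1\) implies \(N(Q\phi) \leq q\).

Let \(N(\phi) \leq 1\). After subtracting the constant \(\sup(\phi-1-\beta V)\), we have \(|\phi| \leq 1+\beta V\). The truncation \(\phi_1\) of \(\phi\) at \(\pm1\) satisfies \(|\phi-\phi_1| \leq \beta V\). Therefore
\[
|Q\phi(x)-Q\phi(y)| \leq |Q\phi_1(x)-Q\phi_1(y)| + \beta(\gamma w + 2L).
\]
If \(w \geq A\), the right-hand side is at most \(2+\beta\frac{1+\gamma}{2}w\). If \(w \leq A\), it is at most \(1+\theta+\beta\gamma w\). So we can take
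\[
q := \max\Big\{\frac{2+\beta A(1+\gamma)/2}{2+\beta A},\ \frac{1+\theta}{2},\ \gamma\Big\}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: doob}\,(ii)]
Fix \(x_0\) with \(V(x_0)<\infty\). The semigroup law extends to \(V\) by monotone convergence, so that \(B := \sup_{k \geq 0} T_kV(x_0) < \infty\). Hence \(\bigcup_k R_k(x_0)\) is tight. By part (ii) of Standing Assumption~\ref{SA} and the semigroup law, \(\bigcup_{t \geq 0} R_t(x_0)\) is tight as well. Remark~\ref{rem: existence} provides \(\Lambda\).

We have \(T_2V \leq \gamma V + 2L\). By Corollary~\ref{cor: harnack}, Lemma~\ref{lem: harris} applies to \(Q = T_2\). For continuous \(0 \leq \psi \leq 1\), it gives
\[
|T_t\psi(x) - T_t\psi(y)| \leq Mq^{\lfloor t/2 \rfloor}(1+V(x)+V(y)).
\]
We apply \(T_k(\cdot)(x_0)\) in the variable \(y\) and let \(k \to \infty\). By part (i),
\[
|T_t\psi(x) - \Lambda(\psi)| \leq Mq^{\lfloor t/2 \rfloor}(1+V(x)+B).
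\]
Lemma~\ref{lem: basic}\,(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: cell}]
The maps \(S_t\) are monotone and commute with the addition of constants, so they are nonexpansive. This implies the uniqueness of \(\lambda\).

\emph{Step 1: The constant.} Set \(v_t := S_t0\). By Corollary~\ref{cor: harnack}, there is a \(\theta<1\) with \(\osc v_{t+2} \leq \theta\osc v_t + 4C\). As \(|v_t| \leq Ct\), we get \(B := \sup_t \osc v_t < \infty\). The function \(t \mapsto \max v_t\) is subadditive and \(t \mapsto \min v_t\) is superadditive. By Fekete's lemma, there is a \(\lambda\) with \(\min v_t \leq \lambda t \leq \max v_t\) for all \(t\). Replacing \(S_t\) by \(S_t - \lambda t\) and enlarging \(C\), we may assume that \(\lambda=0\) and \(|v_t| \leq B\). Then all orbits of \((S_t)\) are bounded.

\emph{Step 2: If \((\phi_k) \subset C_b\) is bounded and monotone, then \((S_1\phi_k)\) converges uniformly.} Let \(w_s\) be the pointwise limit of \(S_s\phi_k\). For \(0<r<1\), we have \(|S_1\phi_k - T_rS_{1-r}\phi_k| \leq Cr\). By Lemma~\ref{lem: basic}\,(i), \(|w_1 - T_rw_{1-r}| \leq Cr\). So \(w_1\) is a uniform limit of continuous functions, and Dini's theorem applies. A similar short-time comparison is used in \cite[Theorem 7.1.9]{SV} and \cite{CN2}.

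\emph{Step 3: A subsolution.} Let \(\Phi\) be the set of \(\phi \in C_b\) with \(\phi \geq v_t\) for all large \(t\). It is nonempty, bounded below, closed under minima and invariant under \((S_t)\). By Lindel\"of's theorem, there are \(\phi_k \in \Phi\) that decrease pointwise to \(\inf\Phi\). By Step 2, \(S_1\phi_k\) converges uniformly to some \(h_0 \in C_b\). For \(\phi \in \Phi\), Dini's theorem shows that \((\phi_k-\phi)^+ \to 0\) uniformly, so that \(h_0 \leq S_1\phi\). We take \(\phi = S_s\phi_k\) and let \(k \to \infty\). This gives \(h_0 \leq S_sh_0\) for all \(s \geq 0\).

\emph{Step 4: Conclusion.} The bounded orbit \(s \mapsto S_sh_0\) is nondecreasing. By Step 2 it converges uniformly along the integers, and hence as \(s \to \infty\). Its limit \(h\) is continuous and is fixed by every \(S_t\).
\end{proof}

\section{Proofs of Theorems \ref{thm: examples}, \ref{thm: krylov} and \ref{thm: scaling}}

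\begin{proof}[Proof of Theorem \ref{thm: examples}]
Fix \(\gamma \in \{0,1\}\) and a summable sequence \(c_n \geq 0\). Consider the controlled chain on \(E\) with the following transitions, where \(n \in \N\) and the state \(0\) is identified with \(\infty\):
\begin{itemize}
\item \(n \to n-1\) at the fixed rate \(\gamma n\);
\item \(n \to \infty\) at a rate chosen from \([0,n]\);
\item \(\infty \to n\) at a rate chosen from \([0,c_n]\).
\end{itemize}
The chain leaves \(\infty\) at a bounded rate and each excursion has finitely many jumps, so it does not explode. For \(\psi \in C_b\), let \(T_t\psi(x)\) be the supremum of \(\bE[\psi(X_t)]\) over all predictable choices of the rates, given \(X_0=x\). These operators are monotone, sublinear and constant preserving. They form a semigroup by dynamic programming.

Let \(0 \leq \psi \leq 1\) and \(v(t) := T_t\psi(\infty)\). The function \(v\) is nondecreasing, since the chain may wait at \(\infty\). Let \(Y^n\) be the chain from \(n\) with all controlled rates equal to zero. Then \(Y^n_t\) is binomial with parameters \(n\) and \(e^{-\gamma t}\). For \(0<h<t\), we have
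\begin{equation}\label{eq: sandwich}
v(t-h) - \eta_n(h) \leq T_t\psi(n) \leq \bE\big[\psi(Y^n_t) \vee v(t)\big].
\end{equation}
Here \(\eta_n(h)\) is the probability that the chain from \(n\), with maximal rates towards \(\infty\), has not reached \(\infty\) by time \(h\). It does not depend on \((c_n)\), and \(\eta_n(h) \to 0\) as \(n \to \infty\). The upper bound holds because every controlled chain can be realized so that it follows \(Y^n\) until it first visits \(\infty\). From that moment on, its conditional payoff is at most \(v(t)\).

\emph{Proof of \textup{(i)}.} Take \(\gamma=0\) and \(c_n = \1_{\{n \leq N\}}\), and denote the corresponding objects by \(T^N_t\) and \(v^N\). We have \(\psi(n) \leq T^N_t\psi(n) \leq \psi(n) \vee v^N(t)\). Thus the Bellman equation at \(\infty\) reads
\[
\frac{d}{dt}v^N(t) = \sum_{n \leq N}\big(T^N_t\psi(n) - v^N(t)\big)^+ = \sum_{n \leq N}\big(\psi(n) - v^N(t)\big)^+.
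\]
It follows that \(v^N\) is concave, and hence \(v^N(t) - v^N(t-h) \leq h/t\). Define \(T_t\psi := \lim_N T^N_t\psi\), which is an increasing limit. By \eqref{eq: sandwich}, for each \(t>0\) there are numbers \(\epsilon_n \to 0\) such that
\begin{equation}\label{eq: sandwich 2}
T_t\psi(\infty) - \epsilon_n \leq T_t\psi(n) \leq \psi(n) \vee T_t\psi(\infty)
\end{equation}
for all continuous \(0 \leq \psi \leq 1\), and the same holds for each \(T^N_t\). So all these operators preserve \(C_b\). By Dini's theorem, \(T^N_t\psi \to T_t\psi\) uniformly, and the semigroup law passes to the limit. Standing Assumption~\ref{SA} is therefore satisfied. Irreducibility is clear from the transitions.

The maximum of two tight sublinear expectations is again one. Hence Lemma~\ref{lem: basic}\,(ii) extends \eqref{eq: sandwich 2} to all functions \(0 \leq \psi \leq 1\). For a finite set \(A \subset \N\), the Bellman equation gives
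\[
T_t\1_A(\infty) = 1 - e^{-t|A|}.
\]
If \(0<l<\limsup_n\psi(n)\), then \(\psi \geq l\1_A\) for arbitrarily large finite sets \(A\). Consequently, \(T_t\psi(\infty) \geq \limsup_n\psi(n)\). Together with \eqref{eq: sandwich 2}, this shows that \(T_t\psi(n) \to T_t\psi(\infty)\), so the semigroup is strong Feller. On the other hand, \(T_t\1_{\{n\}}(n) - T_t\1_{\{n\}}(\infty) = e^{-t}\).

\emph{Proof of \textup{(ii)}.} Take \(\gamma=1\) and \(c_n = 5^{-n}\). The chain leaves \(\infty\) at rate less than one, so \(v(t)-v(t-h) \leq h\). By \eqref{eq: sandwich}, the left inequality in \eqref{eq: sandwich 2} holds again, with \(\epsilon_n \to 0\) independent of \(\psi\). Since \(Y^n_t \to \infty\) in probability and \(\psi(\infty) \leq v(t)\), the right inequality in \eqref{eq: sandwich} gives \(\limsup_n T_t\psi(n) \leq v(t)\) for continuous \(\psi\). Hence Standing Assumption~\ref{SA} holds, and the semigroup is irreducible.

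By Lemma~\ref{lem: basic}\,(ii), the left inequality in \eqref{eq: sandwich 2} extends to all \(0 \leq \psi \leq 1\). So \(T_t\psi\) is always lower semicontinuous. In view of Lemma~\ref{lem: basic}\,(iii), the semigroup is strong \(\usc_b\)--Feller.

As \(E\) is compact, both
\[
\Lambda_1(\phi) := \lim_{t \to \infty} T_t\phi(\infty) \quad \text{and} \quad \Lambda_2(\phi) := \lim_{t \to \infty}\max_E T_t\phi, \qquad \phi \in C_b,
\]
define invariant tight sublinear expectations. The limits exist by monotonicity. Let \(\phi := \1_{\{1\}}\). A chain that starts in \(\infty\) can only be in state \(1\) at time \(t\) if an excursion that began at some time \(s \leq t\) is still running. For an excursion that began in \(n\), this has conditional probability at most \(ne^{-(t-s)}\). Therefore
\[
T_t\phi(\infty) \leq \sum_{n \geq 1} c_n\int_0^t ne^{-(t-s)}\,ds \leq \sum_{n \geq 1} n5^{-n} = \frac{5}{16}.
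\]
However, \(T_{\log n}\phi(n) \geq \bE[\phi(Y^n_{\log n})] = (1-1/n)^{n-1} \geq e^{-1}\). Thus \(\Lambda_1(\phi) \leq 5/16 < e^{-1} \leq \Lambda_2(\phi)\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: krylov}]
Fix \(t \in (0,1]\) and continuous functions \(0 \leq \psi_n \leq 1\). We show that a subsequence of \((T_t\psi_n)\) converges on compacts. This suffices. Indeed, it excludes that \(|T_t\psi_n(x_n) - T_t\psi_n(x)|\) stays away from zero along a sequence \(x_n \to x\), and Lemma~\ref{lem: basic}\,(ii) takes care of Borel functions and larger times.

Set \(u_n(s,y) := T_{t-s}\psi_n(y)\) on \([0,t] \times E\). For fixed \(y\), the map \(r \mapsto T_r\psi_n(y)\) is a supremum of right-continuous functions. Its strict superlevel sets are unions of nondegenerate intervals, so it is Borel. Being continuous in \(y\), the function \(u_n\) is jointly Borel. Let \(\ell := ds \otimes \nu\). Passing to a subsequence, we may assume that \((u_n)\) converges weakly\(^*\) in \(L^\infty(\ell)\) to a Borel function \(0 \leq u \leq 1\). Let \(\underline u := \liminf_n u_n\) be the pointwise lower limit. For \(P \in \bigcup_x \cR(x)\), define
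\[
m_P(g) := \bE^P\Big[\int_0^t g(s,X_s)\,ds\Big].
\]
By Condition~\ref{cond: krylov}\,(iii), these measures and their shifts in time are absolutely continuous with respect to \(\ell\).

\emph{Step 1: Strong convergence under each law.} Let \(s \leq t-h\), \(y \in E\) and \(P' \in \cR(y)\). The semigroup law gives \(u_n(s,y) \geq \bE^{P'}[u_n(s+r,X_r)]\) for \(r \leq h\). We average over \(r\) and let \(n \to \infty\) to obtain
\[
\underline u(s,y) \geq \frac1h\,\bE^{P'}\Big[\int_0^h u(s+r,X_r)\,dr\Big].
\]
This holds for every \((s,y)\), without an exceptional set. By Condition~\ref{cond: krylov}\,(ii), we can apply it to the conditional laws of any \(P \in \cR(x)\). Hence
\[
\bE^P\big[\underline u(s,X_s)\big] \geq \frac1h\int_s^{s+h}\bE^P\big[u(r,X_r)\big]\,dr.
\]
Integrating over \(s \in [0,t-h]\) and letting \(h \downarrow 0\), we get \(m_P(\underline u) \geq m_P(u) = \lim_n m_P(u_n)\). Further, \((u_n-\underline u)^- \to 0\) pointwise. It follows that
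\[
m_P(|u_n-\underline u|) = m_P(u_n-\underline u) + 2m_P\big((u_n-\underline u)^-\big) \to 0.
\]

\emph{Step 2: Uniformity.} Let \(S\) be the \(\ell\)-essential union of the sets \(\{dm_P/d\ell>0\}\). It is the union of countably many of them, and every \(m_P\) is concentrated on it. By Step 1, \(\ell(S \cap \{|u_n-\underline u|>\epsilon\}) \to 0\) for each \(\epsilon>0\). For every compact \(K\), Condition~\ref{cond: krylov}\,(iii) now yields
\begin{equation}\label{eq: uniform}
\sup_{x \in K}\ \sup_{P \in \cR(x)} m_P(|u_n-\underline u|) \to 0.
\end{equation}
For \(P \in \cR(x)\) and \(s \leq t\), parts (i) and (ii) of the same condition give
\[
\bE^P[\psi_n(X_t)] \leq \bE^P[u_n(s,X_s)] \leq T_t\psi_n(x).
\]
Therefore \(t\,T_t\psi_n(x) = \sup_{P \in \cR(x)} m_P(u_n)\). By \eqref{eq: uniform}, the sequence \((T_t\psi_n)\) converges uniformly on \(K\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: scaling}]
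By Corollary~\ref{cor: harnack}\,(i), there are a neighbourhood \(U\) of \(o\) and a \(\theta \in (0,1)\) with \(\dd_1 \leq \theta\) on \(U \times U\). Choose \(k\) so large that
\[
L\kappa^{kp} \leq \tfrac12, \qquad \tau^k \leq \tfrac12, \qquad \delta^k(\{V \leq 8L\}) \subset U.
\]
The operator \(Q\phi := (T_1\phi) \circ \delta^k\) satisfies \(QV \leq \frac12V + L\), and Lemma~\ref{lem: harris} applies to it with \(A=8L\). By the scaling relation and induction,
\[
Q^n\phi = (T_{s_n}\phi) \circ \delta^{kn}, \qquad s_n := \sum_{j=0}^{n-1}\tau^{kj} \leq 2.
\]
Since \(\delta o = o\), Lemmata~\ref{lem: harris} and \ref{lem: basic}\,(ii) give \(\dd_2(\delta^{kn}x,o) \leq \dd_{s_n}(\delta^{kn}x,o) \leq 2Mq^n\) whenever \(\rho(x,o) \leq 1\). In other words, \(\dd_2(y,o) \leq 2Mq^n\) whenever \(\rho(y,o) \leq \kappa^{kn}\). This is the claim for \(t \geq 2\), with \(\alpha := \log q/\log\kappa^k\).

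For \(t<2\), choose \(j\) with \(\tau^{-j}t \geq 2\). The scaling relation gives \(\dd_t(x,o) = \dd_{\tau^{-j}t}(\delta^{-j}x,o)\), and the claim follows from the case already treated.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} M.~Bardi and A.~Cesaroni. Liouville properties and critical value of fully nonlinear elliptic operators. \emph{J. Differential Equations} 261, 2016.

\bibitem{BFT} J.~Bourgain, D.~H.~Fremlin and M.~Talagrand. Pointwise compact sets of Baire-measurable functions. \emph{Amer. J. Math.} 100, 1978.

\bibitem{C22} D.~Criens. Stochastic processes under parameter uncertainty. arXiv:2209.10490.

\bibitem{C24} D.~Criens. Stochastic optimal control problems with measurable coefficients and unbounded drift. arXiv:2404.17236.

\bibitem{CN1} D.~Criens and L.~Niemann. Markov selections and Feller properties of nonlinear diffusions. arXiv:2205.15200.

\bibitem{CN2} D.~Criens and L.~Niemann. A class of multidimensional nonlinear diffusions with the Feller property. arXiv:2205.15692.

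\bibitem{DZ} G.~Da Prato and J.~Zabczyk. \emph{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.

\bibitem{DM} C.~Dellacherie and P.-A.~Meyer. \emph{Probabilities and Potential C}. North-Holland, 1988.

\bibitem{Doob} J.~L.~Doob. Asymptotic properties of Markoff transition probabilities. \emph{Trans. Amer. Math. Soc.} 63, 1948.

\bibitem{ENJ} N.~El Karoui, D.~H.~Nguyen and M.~Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics} 20, 1987.

\bibitem{FZ} C.~Feng and H.~Zhao. Ergodicity of sublinear Markovian semigroups. \emph{SIAM J. Math. Anal.} 53, 2021.

\bibitem{HM} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{Hol} J.~Hollender. \emph{L\'evy-Type Processes under Uncertainty and Related Nonlocal Equations}. PhD thesis, TU Dresden, 2016.

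\bibitem{HLWZ} M.~Hu, H.~Li, F.~Wang and G.~Zheng. Invariant and ergodic nonlinear expectations for \(G\)-diffusion processes. \emph{Electron. Commun. Probab.} 20, 2015.

\bibitem{Kh} R.~Z.~Khasminskii. Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations. \emph{Theory Probab. Appl.} 5, 1960.

\bibitem{Kry} N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Peng} S.~Peng. Multi-dimensional \(G\)-Brownian motion and related stochastic calculus under \(G\)-expectation. \emph{Stochastic Process. Appl.} 118, 2008.

\bibitem{SW} R.~L.~Schilling and J.~Wang. Strong Feller continuity of Feller processes and semigroups. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 15, 2012.

\bibitem{Sei} J.~Seidler. Ergodic behaviour of stochastic parabolic equations. \emph{Czechoslovak Math. J.} 47, 1997.

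\bibitem{SSO} Y.~Shen, W.~Stannat and K.~Obermayer. Risk-sensitive Markov control processes. \emph{SIAM J. Control Optim.} 51, 2013.

\bibitem{SV72} D.~W.~Stroock and S.~R.~S.~Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~III, 1972.

\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{ZZ} D.~Zhao and H.~Zhao. Weighted Harris--oscillation contraction and invariant expectations for nonlinear Markov semigroups. arXiv:2610.39492.

\end{thebibliography}

\end{document}
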